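# Asymptotically Optimal Time Exponents for Linear Optimization over Efficient Sets under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a linear function over the efficient set of a multicriteria linear program is known to be $\mathcal{NP}$-hard. We determine its time exponent asymptotically, assuming the Strong Exponential Time Hypothesis (SETH). For $p$ criteria on a polytope given by $m$ inequalities in $n$ variables, let
$$\kappa=\min\{n/2,\ (m-n+p)/2,\ m-n\}.$$
The problem can be solved in $O((6m/\kappa)^\kappa)$ steps of polynomial cost. Under SETH, it cannot be solved in time $O((m/\kappa)^{(1-\varepsilon)\kappa})$ on any regular family of sizes in which $2\le p\le m$ and both $\kappa$ and $m/\kappa$ exceed a constant depending on $\varepsilon$. In particular, for large fixed $n$, vertex enumeration has an asymptotically optimal exponent even with two criteria.

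**Key words:** Global optimization, multicriteria optimization, efficient set, fine-grained complexity, vertex enumeration.

## 1 Introduction

A planner who must balance cost against service quality can discard every plan that is inferior on both counts. Many plans usually survive, and the final choice rests on some further consideration. This leads to optimization over the efficient set. Even when all functions are linear, this set is in general nonconvex, and exact methods search through vertices or faces in one form or another. How much of this search is really necessary?

Kuno [14] proved that the problem is $\mathcal{NP}$-hard, and outlined an algorithm based on an enumeration tree with $\binom mn$ leaves, for $m$ inequalities in $n$ variables. A wide gap separates these two results. For instance, $\mathcal{NP}$-hardness says nothing about the degree of the polynomial needed when $n$ or $m-n$ is fixed.

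In this paper, we close this gap asymptotically under SETH. With $\kappa$ as in the abstract, the time required is $(m/\kappa)^{(1\pm\varepsilon)\kappa}$, up to a polynomial in the bit length of the entries. This holds when $2\le p\le m$, both $\kappa$ and $m/\kappa$ are large, and the sizes range over a regular family (Definition 3.1). Two special cases illustrate the result.

- For large fixed $n$, the exponent of $m$ is asymptotic to $n/2$ for every $p\ge2$. Two criteria are as hard as many.
- For large fixed $r=m-n$, the exponent is asymptotic to $\min\{(r+p)/2,\,r\}$ for $p\geq 2$. Here the number of criteria matters, until it reaches $r$.

Sections 2 and 3 describe the problem and what is known about it. Section 4 reduces satisfiability to an arithmetic problem, and Section 5 embeds that problem in an efficient set. This gives our main result, the lower bound of Theorem 5.6. Section 6 presents the matching algorithm, which uses only classical tools. Section 7 lists some remaining questions.

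## 2 Multicriteria linear optimization

We start from the problem
$$\left|\begin{array}{ll}\text{“maximize”}&\mathbf{Cx}\\ \text{subject to}&\mathbf x\in F=\{\mathbf x\in\mathbb R^n\mid \mathbf{Ax}\le\mathbf b\},\end{array}\right.\tag{1}$$
where $\mathbf A\in\mathbb Q^{m\times n}$, $\mathbf b\in\mathbb Q^m$ and $\mathbf C\in\mathbb Q^{p\times n}$. Throughout, $F$ is nonempty and bounded. Hence $\mathbf A$ has rank $n$, and $r=m-n$ is positive.

**Definition 2.1.** A point $\mathbf x\in F$ is *efficient* if every $\mathbf x'\in F$ with $\mathbf{Cx}'\ge\mathbf{Cx}$ satisfies $\mathbf{Cx}'=\mathbf{Cx}$. The set of efficient points is denoted by $E$.

We use the following classical characterization [13].

**Theorem 2.1.** *A point of $F$ is efficient if and only if it maximizes $\lambda^{\mathsf T}\mathbf{Cx}$ over $F$ for some $\lambda>\mathbf 0$.*

Consequently, $E$ is a nonempty union of faces of $F$.

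## 3 Target problem and its known complexity

Given $\mathbf d\in\mathbb Q^n$, we wish to solve
$$\left|\begin{array}{ll}\text{maximize}&\mathbf{dx}\\ \text{subject to}&\mathbf x\in E.\end{array}\right.\tag{2}$$
The problem goes back to Philip [17], and algorithms are surveyed in [21]. Its $\mathcal{NP}$-hardness follows from Fülöp's equivalence with bilevel linear programming [10]. Kuno [14] gave a direct proof with unboundedly many criteria, and predicted that two would suffice.

This prediction can be read off from later work. Disser and Skutella [8] showed that it is $\mathcal{NP}$-hard to decide whether a one-parameter linear program ever uses a given variable. Sugishita and Carvalho [19] proved $\mathcal{NP}$-completeness for bilevel linear programs with one upper-level variable. To pass to (2), let $\theta$ be the parameter and $f$ the objective to be maximized, and let $\omega$ exceed the absolute values of the slopes of the optimal value function. The efficient set of the criteria $f\pm\omega\theta$ is then the graph of the optimal solutions. We therefore do not claim $\mathcal{NP}$-hardness for $p=2$ as new.

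These reductions give no tight exponent when $n$ or $r$ is small compared with $m$. The closest work in that range is by Buchheim and Duer [6]. They prove W[P]-hardness of bilevel linear programs with respect to the dimensions of the lower level, with no bound on the number of upper-level variables. We know of no earlier tight bound on the exponent of (2).

Call $(m,n,p)$ the *size* of an instance, let $B$ be the largest bit length of an entry, and put
$$\kappa=\min\{n/2,\ (r+p)/2,\ r\},\qquad \Phi=(m/\kappa)^\kappa .$$
Logarithms are to base 2.

**Definition 3.1.** A family of sizes is *regular* if, for every large integer $N$, a member with $\log\Phi=(1+o(1))N$ can be computed in time polynomial in $N$.

For example, the sizes with fixed $n$ and $p$ form a regular family, as we see by taking $m=2^{\lceil N/\kappa\rceil}$. So do the sizes with fixed $r$ and $p$, and those with fixed $p$ and $m=cn$ for a fixed integer $c\ge3$.

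SETH [11] asserts that for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. Call a formula *$q$-sparse* if each clause has at most $q$ literals and each variable occurs in at most $q$ clauses.

It is standard that SETH implies the same assertion for $q$-sparse formulas. Indeed, for each $\eta>0$, the sparsification lemma [12] writes a $q$-CNF formula as a disjunction of at most $2^{\eta N}$ such formulas with $O(N)$ clauses each, in time $2^{\eta N}N^{O(1)}$. Branching on the $\eta N$ most frequent variables then bounds the number of occurrences by a constant.

## 4 Hardness of a cascade problem

Our reduction passes through the following problem.

**Cascade.**

*Input:* Positive integers $k$, $M$, $z$ and $a_l$ $(1\le l\le k+1)$, and nonnegative integers $a_{il}(\alpha)$ $(1\le i<l\le k+1,\ 0\le\alpha<M)$.

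*Question:* Are there $\alpha_1,\dots,\alpha_k\in\{0,\dots,M-1\}$ for which the recursion
$$\rho_l=a_l+\sum_{i<l}a_{il}(\alpha_i)\rho_i,\qquad l=1,\dots,k+1,\tag{3}$$
gives $\rho_{k+1}=z$?

Exhaustive search examines $M^k$ choices. To show that little can be saved, we need to encode Boolean vectors by short integers.

A *$(b,h,K)$-expression* is a formal sum of between 1 and $K$ products, each having between 1 and $h$ factors from $\{0,1\}^b$. Evaluated coordinatewise, it gives a vector in $\{0,\dots,K\}^b$. It is *null* if this vector is zero. For a map $\varphi$ from $\{0,1\}^b$ to the positive integers, the *$\varphi$-value* of an expression is obtained by replacing each factor $u$ with $\varphi(u)$. We say that $\varphi$ *separates* if no null expression has the same $\varphi$-value as a non-null one.

Encodings of this kind are due to Williams [20] and Chen [7], who used Chinese remaindering. The idea of shortening them with number fields of bounded root discriminant is due to Saha, Xu and Ye [18]. Their Lemma 3.1 treats products of two factors, with numbers up to $K^{O(b\sqrt K)}$. We need more factors and the bound $K^{O(b)}$, so we prove a variant. It rests on two known facts.

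**(A)** *For every $j\ge0$ there is a totally real number field of degree $2^j$ and root discriminant at most $\Delta=255255$ in which $101$ splits completely.*

This is a consequence of the Golod–Shafarevich theorem. The maximal totally real pro-2 extension of $\mathbb Q$ that is unramified outside $\{3,5,7,11,13,17\}$ and completely split at $101$ is infinite, and its finite subfields have root discriminant at most $\Delta$ [1, Section 2.1]. An infinite pro-2 group has open subgroups of every index $2^j$.

**(B)** *For a lattice of full rank in $\mathbb R^D$, the covering radius times the length of a shortest nonzero dual vector is at most $D$* [4].

**Lemma 4.1.** *For every $h$ there is a constant $\gamma_0$ with the following property. For all $b\ge1$ and $K\ge2$, some map $\varphi:\{0,1\}^b\to\{1,\dots,K^{\gamma_0b}\}$ separates the $(b,h,K)$-expressions.*

*Proof.* Take a field from (A) of degree $D$ with $b\le D<2b$. Its real embeddings $\sigma_1,\dots,\sigma_D$ make the ring of integers $\mathcal O$ a lattice in $\mathbb R^D$. The dual lattice is the inverse different, whose nonzero elements have norm at least $\Delta^{-D}$ in absolute value. By the arithmetic–geometric mean inequality, they have length at least $\sqrt D/\Delta$. Hence, by (B), the covering radius of $\mathcal O$ is at most $\Delta\sqrt D$. (This estimate is also in [5].)

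Let $P$ be the power of $101$ with $K<P\le101K$. Complete splitting gives a ring isomorphism $\mathcal O/P\mathcal O\cong(\mathbb Z/P\mathbb Z)^D$. For each $u\in\{0,1\}^b$, the covering radius bound lets us choose $\xi(u)\in\mathcal O$ with residue $(u,0,\dots,0)$ and
$$\sum_j\sigma_j(\xi(u))^2\le D\Delta^2P^2.$$

Take a null expression and a non-null one. Substitute $\xi(u)$ for every factor $u$, and let $\eta\in\mathcal O$ be the difference of the results. Since $K<P$, the residue of $\eta$ modulo $P$ is nonzero. Thus $\eta\ne0$.

Put $\tau_j=1+\sum_u\sigma_j(\xi(u))^2$, where $u$ runs over the at most $2hK$ factors of the two expressions. Then $|\sigma_j(\eta)|\le2K\tau_j^{h/2}$, and the average of the $\tau_j$ is at most $1+2hK\Delta^2P^2$. The same mean inequality gives
$$0<|\operatorname{Norm}(\eta)|\le\Gamma:=\bigl(2K(1+2hK\Delta^2P^2)^{h/2}\bigr)^D .$$
Here $\Gamma=K^{O(b)}$, with a constant depending only on $h$.

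Let $101^f$ be the least power of $101$ above $\Gamma$, and let $\mathfrak p$ be a prime ideal over $101$. Then $\mathcal O/\mathfrak p^f\cong\mathbb Z/101^f\mathbb Z$. Define $\varphi(u)\in\{1,\dots,101^f\}$ as the residue of $\xi(u)$ modulo $\mathfrak p^f$. If the two expressions had equal $\varphi$-values, then $\eta\in\mathfrak p^f$. So $101^f$ would divide $\operatorname{Norm}(\eta)$, which is impossible. □

The next lemma makes the encoding computable without constructing any number field. It uses Chinese remaindering on short pieces, as in [7].

**Lemma 4.2.** *For every $h$ there is a constant $\gamma_1$ with the following property. Given $b\ge1$ and $K\ge2$, we can compute in time $O(K^{\gamma_1b})$ a map $\varphi:\{0,1\}^b\to\{1,\dots,K^{\gamma_1b}\}$ and a set $V\subset\{1,\dots,K^{\gamma_1b}\}$ such that a $(b,h,K)$-expression is null if and only if its $\varphi$-value lies in $V$.*

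*Proof.* All implied constants depend only on $h$. We first find a length $\beta\le b$ with $b\le K^{2\beta}$, and a separating map $\psi$ on $\{0,1\}^\beta$ with values at most $K^{O(\beta)}$. We also find a set $V_0$ that contains the $\psi$-value of a $(\beta,h,K)$-expression exactly when the expression is null.

If $b\le K^2$, take $\beta=1$, $\psi(0)=K+1$ and $\psi(1)=1$, and let $V_0$ be the multiples of $K+1$.

If $b>K^2$, take $\beta=\lceil(\log b)/2\rceil$. Lemma 4.1 guarantees a separating map among $K^{\gamma_0\beta2^\beta}=K^{O(\sqrt b\log b)}$ candidates. There are at most $(2^\beta+1)^{hK}=2^{O(\sqrt b\log b)}$ expressions. So exhaustive search finds $\psi$ and $V_0$ in time $K^{O(b)}$.

Choose $H=K^{O(\beta)}$ so large that it bounds the $\psi$-value of every expression and $(H,2H]$ contains at least $b$ primes. This is possible by Chebyshev's estimate, because $b\le K^{2\beta}$. Cut each $u\in\{0,1\}^b$ into $g=\lceil b/\beta\rceil$ pieces $u^1,\dots,u^g$ of length $\beta$, padding with zeros. Take distinct primes $Q_1,\dots,Q_g\in(H,2H]$. Their product $Q$ is $K^{O(b)}$. Define $\varphi(u)\in\{1,\dots,Q\}$ by
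$$\varphi(u)\equiv\psi(u^j)\pmod{Q_j},\qquad j=1,\dots,g.$$
The $\varphi$-value of an expression is at most $KQ^h$. Its remainder modulo $Q_j$ equals the $\psi$-value of the $j$th piece of the expression. We may therefore take for $V$ the integers in $\{1,\dots,KQ^h\}$ whose $g$ remainders all lie in $V_0$. □

We now split the variables of a formula into $k$ groups, as in [16], and let the cascade count falsified clauses.

**Proposition 4.3.** *For every $q\ge2$ there is a constant $\gamma$ with the following property. Given integers $k>q^2$ and $\nu\ge1$, and a $q$-sparse formula with at most $(k-q^2)\nu$ variables, we can compute in time $O(k^{\gamma\nu})$ a list of instances of Cascade. They all have this $k$, $M=2^\nu$, and numbers at most $k^{\gamma\nu}$. The formula is satisfiable if and only if some instance has the answer 'yes'.*

*Proof.* We may assume that no clause is empty or contains a variable twice. Color the variables greedily with $q^2$ colors, so that the variables of each clause have distinct colors. Cut each color class into as few groups of at most $\nu$ variables as possible. This gives at most $k$ groups. Add empty groups to obtain exactly $k$, and number the groups in nondecreasing order of color. A number $\alpha_i\in\{0,\dots,M-1\}$ assigns truth values to group $i$ through its binary digits.

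Each group meets at most $q\nu$ clauses. Hence each clause shares a group with fewer than $b=q^2\nu$ other clauses. Partition the clauses greedily into $b$ classes, so that no two clauses of a class meet a common group.

Form a digraph on $\{0,\dots,k+1\}$. For $i<l$, it has the arc $(i,l)$ if $i=0$, or $l=k+1$, or group $i$ has a smaller color than group $l$. There are at most $K=(k+1)^{q^2}$ paths from $0$ to $k+1$, each with at most $h=q^2+1$ arcs. To each clause we attach the path from $0$ to $k+1$ whose inner nodes are the groups it meets. Paths attached to clauses of one class have no inner node in common.

Label the arcs with vectors in $\{0,1\}^b$ as follows.

- Coordinate $j$ of $u_{0l}$ is 1 exactly when $(0,l)$ lies on the path of a clause of class $j$.
- For $i\ge1$, coordinate $j$ of $u_{il}(\alpha)$ is 1 exactly when $(i,l)$ lies on the path of a clause of class $j$ whose literal in group $i$ is false under $\alpha$.

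Fix $\alpha_1,\dots,\alpha_k$. Let $X$ be the sum, over all paths from $0$ to $k+1$, of the product of the labels $u_{0l}$ and $u_{il}(\alpha_i)$ along the path. This is a $(b,h,K)$-expression. A path contributing to coordinate $j$ uses only arcs of the clause paths of class $j$. By disjointness, it is one of those paths. So coordinate $j$ counts the falsified clauses of class $j$, and $X$ is null exactly when the assignment satisfies the formula.

Take $\varphi$ and $V$ from Lemma 4.2. Put $a_l=\varphi(u_{0l})$. Put $a_{il}(\alpha)=\varphi(u_{il}(\alpha))$ if $(i,l)$ is an arc, and $a_{il}(\alpha)=0$ otherwise. Expanding (3) shows that $\rho_{k+1}$ is the $\varphi$-value of $X$. We output one instance for each $z\in V$. The stated bounds hold because $K^{\gamma_1b}=k^{O(\nu)}$. □

## 5 Hardness of (2)

Fix an instance of Cascade and an integer $p$ with $2\le p\le k+1$. We build a parametric linear program with two equations per stage. The two equations both select $\alpha_i$ and carry the number $\rho_i$. This economy is what gives the sharp constant in the exponent.

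The separation of scales below is in the tradition of deformed products [2]. Letting one parameter run through many discrete choices is also the idea behind [8, 19].

Let $a$ be the largest of $z$, the $a_l$ and the $a_{il}(\alpha)$. Put
$$R=(a+1)^{k+1},\quad G=3MR,\quad T=GR,\quad W=21kT^4,\quad \omega_i=W^{k+2-i}.$$
There are $k+1$ *blocks*. Block $i$ has a variable $y_{is}\ge0$ for each *position* $s\in S_i$, where
$$S_i=\{0,1,\dots,3M-1,\,T\}\quad(i\le k),\qquad S_{k+1}=\{0,z,T\}.$$
The *allowed* positions are $3\alpha$ and $3\alpha+1$ $(0\le\alpha<M)$ in the blocks $i\le k$, and $z$ in the last block. Put $f_{is}=0$ at allowed positions and $f_{is}=1$ at all others. Define
$$\operatorname{mass}_i(\mathbf y)=\sum_sy_{is},\qquad \operatorname{mom}_i(\mathbf y)=\sum_ss\,y_{is},$$
$$\rho_l(\mathbf y)=a_l+\sum_{i<l}\sum_\alpha a_{il}(\alpha)(y_{i,3\alpha}+y_{i,3\alpha+1}).$$
For a parameter $\mathbf t\in\mathbb R^{p-1}$, consider the system
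$$\begin{array}{ll}
\operatorname{mass}_l(\mathbf y)=\rho_l(\mathbf y),&1\le l\le k,\\
\operatorname{mom}_l(\mathbf y)=t_l,&1\le l\le p-1,\\
\operatorname{mom}_l(\mathbf y)=G\sum_\alpha y_{l-1,3\alpha+1},&p\le l\le k,\\
\operatorname{mass}_{k+1}(\mathbf y)=1,\quad\operatorname{mom}_{k+1}(\mathbf y)=\rho_{k+1}(\mathbf y),\quad&\mathbf y\ge\mathbf 0.
\end{array}\tag{4}$$
The two equations of block $l$ have the form
$$\sum_sy_{ls}\,(1,s)=\mathbf w_l(\mathbf t)+\sum_{i<l}\sum_sy_{is}\,\mathbf g_{lis},\qquad\mathbf g_{lis}\in\{0,\dots,T\}^2 .$$
If $\mathbf y\ge\mathbf 0$ satisfies the mass equations of the blocks before $l$, induction gives
$$1\le\rho_l(\mathbf y)\le a(a+1)^{l-1}\le R.\tag{5}$$

Call $\mathbf y$ *clean* if it vanishes outside the allowed positions. Call it *adjacent* if its support in each block $i$ is contained in two consecutive elements of $S_i$.

**Lemma 5.1.**

*(a) For every $\mathbf t\in[0,T]^{p-1}$, system (4) has an adjacent solution.*

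*(b) If (4) has a clean solution, then $\mathbf t\in[0,T]^{p-1}$.*

*(c) The answer of Cascade is 'yes' if and only if (4) has a clean adjacent solution for some $\mathbf t$. In that case we can take $\mathbf t>\mathbf 0$.*

*Proof.* (a) Fill the blocks in increasing order. By (5), the mass required of the next block is at least 1, and the required moment lies in $[0,T]$. Their ratio lies between two consecutive positions. Distribute the mass over these two so as to obtain the moment.

(b) A clean solution satisfies $0\le t_l=\operatorname{mom}_l(\mathbf y)\le3MR\le T$.

(c) Let $\mathbf y$ be a clean adjacent solution. Its support in block $i\le k$ lies in a pair $\{3\alpha_i,3\alpha_i+1\}$. Hence the numbers $\rho_l(\mathbf y)$ obey (3). The last block has $y_{k+1,z}=1$, so $\rho_{k+1}(\mathbf y)=z$.

Conversely, let $\alpha_1,\dots,\alpha_k$ give $\rho_{k+1}=z$ in (3). As in (5), we have $1\le\rho_l\le R$. Define
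$$\theta_k=1,\qquad\theta_{l-1}=(3\alpha_l\rho_l+\theta_l)/G\quad(l=k,\dots,2).$$
Then $0<\theta_l\le1\le\rho_l$ for all $l\le k$. Put $y_{l,3\alpha_l}=\rho_l-\theta_l$, $y_{l,3\alpha_l+1}=\theta_l$ and $y_{k+1,z}=1$, and let all other variables be zero. Block $l\le k$ has mass $\rho_l$ and positive moment $3\alpha_l\rho_l+\theta_l$. For $l\ge2$ this moment equals $G\theta_{l-1}$. So $\mathbf y$ solves (4) with $t_l=\operatorname{mom}_l(\mathbf y)>0$. □

For $0\le\zeta\le1$, consider the linear program
$$\left|\begin{array}{ll}\text{minimize}&\sum_{i,s}(\omega_is^2-\zeta f_{is})\,y_{is}\\ \text{subject to}&(4).\end{array}\right.\tag{6}$$
Its dual has variables $\mathbf x_i=(u_i,v_i)$ for $1\le i\le k+1$. It maximizes
$$\sum_l\mathbf w_l(\mathbf t)\cdot\mathbf x_l=\sum_l\mathbf w_l(\mathbf 0)\cdot\mathbf x_l+\sum_{l<p}t_lv_l$$
subject to
$$u_i+sv_i-\sum_{l>i}\mathbf g_{lis}\cdot\mathbf x_l+f_{is}\zeta\le\omega_is^2,\qquad 1\le i\le k+1,\ s\in S_i.\tag{7}$$

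**Lemma 5.2.** *Let $0\le\zeta\le1$, and choose consecutive positions $s_i<s_i'$ in each block. Then (7) has a solution for which constraint $(i,s)$ is tight exactly when $s\in\{s_i,s_i'\}$. Moreover, $v_i>0$ and $|u_i|,|v_i|\le2T^2\omega_i$ for all $i$.*

*Proof.* We construct $\mathbf x_i$ for $i=k+1,\dots,1$. Put $\pi(s)=\sum_{l>i}\mathbf g_{lis}\cdot\mathbf x_l-f_{is}\zeta$ for $s\in S_i$. With $\omega_{k+2}=1$, the induction hypothesis gives
$$|\pi(s)|\le1+4kT^3\omega_{i+1}\le 5kT^3\omega_i/W<\omega_i/(4T).$$
Let $\hat\pi$ be the affine function that agrees with $\pi$ at $s_i$ and $s_i'$. Since positions are integers, its slope is less than $\omega_i/(2T)$ in absolute value. Hence $|\hat\pi(s)|<\omega_i/(4T)+\omega_i/2$ on $[0,T]$, and $|\pi(s)-\hat\pi(s)|<\omega_i$ on $S_i$.

Define $u_i$ and $v_i$ by the following identity in $s$:
$$u_i+sv_i=\omega_i\bigl((s_i+s_i')s-s_is_i'\bigr)+\hat\pi(s).$$
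The slack of constraint $(i,s)$ is then
$$\omega_i(s-s_i)(s-s_i')+\pi(s)-\hat\pi(s).$$
It vanishes at $s_i$ and $s_i'$. At every other position it is positive, because $(s-s_i)(s-s_i')\ge1$. Finally, $1\le s_i+s_i'\le2T$ gives $0<v_i\le(2T+1)\omega_i$, and we have $|u_i|\le(T^2+1)\omega_i$. Both bounds are at most $2T^2\omega_i$. □

**Lemma 5.3.** *If $\mathbf t\in[0,T]^{p-1}$ and $0\le\zeta\le1$, then every optimal solution of (6) is adjacent.*

*Proof.* Take an adjacent solution from Lemma 5.1(a). Apply Lemma 5.2 to pairs of positions containing its support. The resulting $\mathbf x$ is complementary to this solution, and hence dual optimal. Every optimal solution of (6) is complementary to $\mathbf x$, so it is supported on the same pairs. □

We derive two instances of (2), one from the primal side and one from the dual side.

**Problem I** has as its feasible set $F_1$ the solutions of (4) with the equations $\operatorname{mom}_l(\mathbf y)=t_l$ omitted. Its $p$ criteria are
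$$\operatorname{mom}_1(\mathbf y),\ \dots,\ \operatorname{mom}_{p-1}(\mathbf y),\ -\sum_{i,s}\omega_is^2y_{is},$$
and its objective is $-\sum_{i,s}f_{is}y_{is}$. The set $F_1$ is nonempty by Lemma 5.1(a) and bounded by (5).

**Theorem 5.4.** *The optimal value of Problem I is zero if the answer of Cascade is 'yes', and negative otherwise.*

*Proof.* The objective is never positive, and it is zero exactly at clean points.

Suppose the answer is 'yes', and let $\mathbf y$ be a clean adjacent solution of (4). Take $\mathbf x$ from Lemma 5.2 for $\zeta=0$ and pairs containing the support of $\mathbf y$. For any $\mathbf y'\in F_1$, multiplying (7) by $y'_{is}$ and summing gives
$$\sum_{l<p}v_l\operatorname{mom}_l(\mathbf y')-\sum_{i,s}\omega_is^2y'_{is}\le-\sum_l\mathbf w_l(\mathbf 0)\cdot\mathbf x_l .$$
Equality holds for $\mathbf y'=\mathbf y$. Since every $v_l$ is positive, $\mathbf y$ is efficient by Theorem 2.1.

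Conversely, let $\mathbf y$ be clean and efficient, and put $t_l=\operatorname{mom}_l(\mathbf y)$. Then $\mathbf y$ is optimal in (6) for $\zeta=0$, since a cheaper solution would dominate it. By Lemmas 5.1(b) and 5.3, it is adjacent. By Lemma 5.1(c), the answer is 'yes'. □

**Problem II** takes $p=2$ and treats $\zeta$ as a variable. With $\Lambda=2T^2\omega_1+1$, its feasible set $F_2$ consists of the points $(\mathbf x,\zeta)$ satisfying (7) and
$$\pm u_i+\zeta\le\Lambda,\qquad\pm v_i+\zeta\le\Lambda\quad(1\le i\le k+1),\qquad0\le\zeta\le1.\tag{8}$$
Its two criteria are $\sum_l\mathbf w_l(\mathbf 0)\cdot\mathbf x_l$ and $v_1$, and its objective is $\zeta$. The set $F_2$ is bounded and contains the origin.

**Theorem 5.5.** *The optimal value of Problem II is $1$ if the answer of Cascade is 'yes', and $0$ otherwise.*

*Proof.* By Theorem 2.1, a point is efficient exactly when it maximizes $\sum_l\mathbf w_l(t)\cdot\mathbf x_l$ over $F_2$ for some $t>0$.

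Suppose the answer is 'yes', and let $\mathbf y$ be a clean adjacent solution of (4) for some $t>0$. Take $\mathbf x$ from Lemma 5.2 for $\zeta=1$ and pairs containing the support of $\mathbf y$. Then $(\mathbf x,1)\in F_2$. Multiply (7) by $y_{is}$ and sum. Since $\mathbf y$ is clean, the term in $\zeta$ disappears, and we get
$$\sum_l\mathbf w_l(t)\cdot\mathbf x'_l\le\sum_{i,s}\omega_is^2y_{is}\qquad\text{for all }(\mathbf x',\zeta')\in F_2 .$$
Equality holds at $(\mathbf x,1)$, which is therefore efficient.

Conversely, suppose that $(\mathbf x,\zeta)$ with $\zeta>0$ is a maximizer for some $t>0$. Take optimal nonnegative multipliers, and write $y_{is}$ for those of (7). The multiplier of $\zeta\ge0$ vanishes, and the objective being maximized does not involve $\zeta$. So the dual equation for $\zeta$ says that $\sum f_{is}y_{is}$ and the other multipliers of (8) add up to zero. Thus $\mathbf y$ is clean, and all multipliers of (8) vanish.

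The dual equations for $\mathbf x$ now say that $\mathbf y$ solves (4). It is complementary to $\mathbf x$, and hence optimal in (6) for this $t$ and $\zeta$. By Lemmas 5.1(b) and 5.3, it is adjacent. By Lemma 5.1(c), the answer is 'yes'. □

We can now prove the main result.

**Theorem 5.6.** *Assume SETH. For every $\varepsilon>0$ there is a constant $\kappa_0$ with the following property. Take any regular family of sizes whose members satisfy*
$$2\le p\le m,\qquad\kappa_0\le\kappa\le m/\kappa_0 .\tag{9}$$
*Then there is no constant $c$ for which an algorithm computes the optimal value of (2), on all instances of these sizes, in time $O(\Phi^{1-\varepsilon}B^c)$.*

*Proof.* Assume $\varepsilon<1$ and put $\delta=\varepsilon/4$. Choose $q\ge2$ such that $q$-sparse formulas cannot be decided in time $O(2^{(1-\delta)N})$, and take $\gamma$ from Proposition 4.3. We take $\kappa_0\ge3$ large in terms of $\delta$, $q$ and $\gamma$.

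Under (9), we have $m/\kappa\le\Phi^{1/\kappa_0}$ and $\kappa\le\kappa_0^{\kappa/\kappa_0}\le\Phi^{1/\kappa_0}$. Therefore
$$m\le\Phi^{2/\kappa_0}.\tag{10}$$

Suppose that such an algorithm exists. Given a $q$-sparse formula with $N$ variables, $N$ large, compute a member of the family with $\log\Phi=(1+\delta+o(1))N$. Put
$$k=\lfloor\kappa\rfloor-2,\qquad\nu=\lfloor\log(m/\kappa)\rfloor-3,\qquad M=2^\nu .$$
Then $8M\kappa\le m$. For large $\kappa_0$ we also have
$$(k-q^2)\nu\ge(1-\delta/2)\log\Phi\ge N,\qquad k^{\gamma\nu}\le\Phi^{(\gamma\log\kappa)/\kappa}\le\Phi^\delta .$$
So Proposition 4.3 produces $O(\Phi^\delta)$ instances of Cascade in time $O(\Phi^\delta)$. We convert each into an instance of (2) of size exactly $(m,n,p)$.

*Case 1: $\kappa=n/2$.* Use Problem II. It has $2k+3\in\{n-2,n-1\}$ variables and $k(3M+5)+9$ inequalities. Add one or two dummy variables confined to $[0,1]$. The number of inequalities is then at most $8M(k+2)\le m$. Repeat an inequality and a criterion until the size is $(m,n,p)$.

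*Case 2: $\kappa=\min\{(r+p)/2,\,r\}$.* Use Problem I with $p'=\min\{p,k+1\}$ criteria. It has $r'=2k+3-p'$ equations, which are linearly independent by their block triangular form. We have $r'\le r$. Indeed, if $p'=p$, this follows from $2k+3\le 2\kappa\le r+p$, and otherwise from $r'=k+2\le\kappa\le r$.

Since $r\le2\kappa$, the number $k(3M+1)+3$ of variables is at most $6M\kappa\le m-r=n$. Replace a variable by a sum of nonnegative variables, so that there are $n+r'$ variables in all. This preserves the optimal value. Eliminate $r'$ variables using the equations, leaving $n+r'$ inequalities in $n$ variables. The constants that this introduces do not affect efficiency, and they shift the optimal value by a known amount. Finally, repeat an inequality and a criterion as in Case 1.

In both cases the entries have $B=k^{O(1)}\nu$ bits, which is polynomial in $\log\Phi$. Each conversion takes time polynomial in $m$, and this is $O(\Phi^{1-\varepsilon})$ by (10). By Theorems 5.4 and 5.5, the optimal values decide satisfiability. The total time is
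$$\Phi^{1-3\delta}(\log\Phi)^{O(1)}=O(2^{(1-\delta)N}),$$
since $(1-3\delta)(1+\delta)<1-2\delta$. This contradicts the choice of $q$. □

Applying this proof to the families with fixed $(n,p)$ or fixed $(r,p)$, and $m$ large, gives the following.

**Corollary 5.7.** *Assume SETH and let $\varepsilon>0$. For every fixed $p\ge2$, and for all fixed $n$ and $r$ above a threshold depending only on $\varepsilon$, the following hold even when the entries have $O(\log m)$ bits.*

*(a) With $n$ variables, no algorithm distinguishes optimal value $0$ from optimal value $1$ in time $O(m^{(1-\varepsilon)n/2})$.*

*(b) With $m-n=r$, no algorithm computes the optimal value in time $O(m^{(1-\varepsilon)\min\{(r+p)/2,\,r\}})$.*

By (a), the bound for fixed $n$ also applies to approximating the optimal value within any finite factor.

## 6 Vertex enumerating algorithm for (2)

We match Theorem 5.6 by enumerating the vertices of either $F$ or a dual polyhedron. Pivoting methods for this purpose [3] and dual descriptions of efficient faces [9] are well known. We only need to count their steps.

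**Lemma 6.1.** *Let a nonempty pointed polyhedron be given by $m'$ rational inequalities in a space of dimension $d$. Its vertices can be listed in at most $\min\{\binom{m'}{d},\,2\binom{m'+1}{\lfloor d/2\rfloor}\}$ steps of polynomial cost.*

*Proof.* Relax the $i$th inequality by $\eta^i$, where $\eta>0$ is an infinitesimal treated symbolically. The perturbed polyhedron is simple and its graph is connected. So we can traverse its vertices by pivoting, at polynomial cost for each.

Setting $\eta=0$ yields every original vertex. To see this, take an objective for which that vertex is the unique optimum. An optimal basis of the perturbed problem remains primal and dual feasible at $\eta=0$.

The number of perturbed vertices is at most $\binom{m'}d$. One additional inequality cuts the perturbed polyhedron down to a polytope without removing any vertex. By the upper bound theorem [15], a $d$-polytope with at most $m'+1$ facets has at most $2\binom{m'+1}{\lfloor d/2\rfloor}$ vertices. □

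**Primal enumeration.** Since $E$ is a union of faces, some vertex of $F$ solves (2). A vertex $\mathbf x$ is efficient exactly when it maximizes $\mathbf e^{\mathsf T}\mathbf{Cx}'$ over $\{\mathbf x'\in F\mid\mathbf{Cx}'\ge\mathbf{Cx}\}$, where $\mathbf e$ is the all-ones vector. We list the vertices, apply this test, and keep the best efficient one.

**Dual enumeration.** Let
$$Y=\{(\mu,\lambda)\in\mathbb R^m\times\mathbb R^p\mid\mathbf A^{\mathsf T}\mu=\mathbf C^{\mathsf T}\lambda,\ \mu\ge\mathbf 0,\ \lambda\ge\mathbf e\},$$
and let $F(\mu)=\{\mathbf x\in F\mid\mu^{\mathsf T}(\mathbf b-\mathbf{Ax})=0\}$.

**Proposition 6.2.** *The set $E$ is the union of the faces $F(\mu)$ over the vertices $(\mu,\lambda)$ of $Y$.*

*Proof.* If $(\mu,\lambda)\in Y$, every point of $F(\mu)$ maximizes $\lambda^{\mathsf T}\mathbf{Cx}$ over $F$ by complementary slackness. Hence it is efficient.

Conversely, let $\mathbf x\in E$. By Theorem 2.1, scaling and duality, the set $\{(\mu,\lambda)\in Y\mid\mu^{\mathsf T}(\mathbf b-\mathbf{Ax})=0\}$ is nonempty. It is a face of the pointed polyhedron $Y$, so it contains a vertex. □

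We may thus list the vertices of $Y$ and maximize $\mathbf{dx}$ over each nonempty $F(\mu)$.

**Theorem 6.3.** *Problem (2) can be solved in time $(6m/\kappa)^\kappa(mpB)^{O(1)}$. Hence, for every $\varepsilon>0$ and sufficiently large $\kappa_0$, all instances satisfying (9) can be solved in time $O(\Phi^{1+\varepsilon}B^{O(1)})$.*

*Proof.* We use the bound $\binom{m'}{\lfloor x\rfloor}\le(3m'/x)^x$, valid for $0<x\le m'$.

If $\kappa=n/2$ or $\kappa=r$, apply primal enumeration. By Lemma 6.1, it takes at most $2\binom{m+1}{\lfloor n/2\rfloor}$ steps, and also at most $\binom mn=\binom mr$ steps.

Otherwise $\kappa=(r+p)/2$ and $p<r<m$, and we apply dual enumeration. Since $\mathbf A$ has rank $n$, the polyhedron $Y$ is given by $m+p<2m$ inequalities in a space of dimension $r+p$. This takes at most $2\binom{2m}{\lfloor\kappa\rfloor}$ steps.

In all cases there are at most $2(6m/\kappa)^\kappa$ steps, each followed by one linear program. The last assertion follows from (10) and $6^\kappa\le\Phi^{\log6/\log\kappa_0}$. □

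Suppose that $p\geq2$ is fixed and that $\min\{n,r\}$ tends to infinity while remaining $o(m)$. Then $\Phi=\binom mn^{1/2+o(1)}$. On regular families in this range, and under SETH, the time required for (2) is therefore essentially the square root of the number of leaves of the enumeration tree in [14].

## 7 Future work

We have determined the exponent of (2) under SETH, up to a factor $1\pm\varepsilon$, when $\kappa$ and $m/\kappa$ are large. Three questions remain.

First, the threshold $\kappa_0$ comes from SETH and is not explicit. Our result does not give the exact exponent in any particular small dimension.

Second, when $m/\kappa$ is a small constant, the factor $6^\kappa$ in Theorem 6.3 is significant. The best base of the exponential running time is then unknown.

Third, our instances use large coefficients to separate scales. It would be interesting to know whether the same exponents persist when the entries of $\mathbf A$ are bounded by a polynomial in $m$ whose degree does not depend on $\kappa$.

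## References

[1] Alon, N., T.F. Bloom, W.T. Gowers, D. Litt, W. Sawin, A. Shankar, J. Tsimerman, V. Wang and M.M. Wood, "Remarks on the disproof of the unit distance conjecture", arXiv:2605.20695 (2026).

[2] Amenta, N. and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", *Contemporary Mathematics* **223** (1999), 57–90.

[3] Avis, D. and K. Fukuda, "A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra", *Discrete and Computational Geometry* **8** (1992), 295–313.

[4] Banaszczyk, W., "New bounds in some transference theorems in the geometry of numbers", *Mathematische Annalen* **296** (1993), 625–635.

[5] Bayer-Fluckiger, E., "Upper bounds for Euclidean minima of algebraic number fields", *Journal of Number Theory* **121** (2006), 305–323.

[6] Buchheim, C. and L.T. Duer, "Parameterized complexity of bilevel linear optimization", arXiv:2612.28938 (2026).

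[7] Chen, L., "On the hardness of approximate and exact (bichromatic) maximum inner product", *Theory of Computing* **16** (2020), Article 4.

[8] Disser, Y. and M. Skutella, "The simplex algorithm is NP-mighty", arXiv:1311.5935 (2013).

[9] Ecker, J.G., N.S. Hegner and I.A. Kouada, "Generating all maximal efficient faces for multiple objective linear programs", *Journal of Optimization Theory and Applications* **30** (1980), 353–381.

[10] Fülöp, J., "On the equivalence between a linear bilevel programming problem and linear optimization over the efficient set", Technical Report WP93-1, Hungarian Academy of Sciences (Budapest, 1993).

[11] Impagliazzo, R. and R. Paturi, "On the complexity of $k$-SAT", *Journal of Computer and System Sciences* **62** (2001), 367–375.

[12] Impagliazzo, R., R. Paturi and F. Zane, "Which problems have strongly exponential complexity?", *Journal of Computer and System Sciences* **63** (2001), 512–530.

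[13] Isermann, H., "Proper efficiency and the linear vector maximum problem", *Operations Research* **22** (1974), 189–191.

[14] Kuno, T., "Linear optimization over efficient sets", *RIMS Kôkyûroku* **1676** (2010), 230–238.

[15] McMullen, P., "The maximum numbers of faces of a convex polytope", *Mathematika* **17** (1970), 179–184.

[16] Pătraşcu, M. and R. Williams, "On the possibility of faster SAT algorithms", *Proceedings of SODA* (2010), 1065–1075.

[17] Philip, J., "Algorithms for the vector maximization problem", *Mathematical Programming* **2** (1972), 207–229.

[18] Saha, B., Y. Xu and C. Ye, "Furthest pair requires quadratic time in superconstant dimension under SETH", arXiv:2606.25887 (2026).

[19] Sugishita, N. and M. Carvalho, "Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable", arXiv:2510.21126 (2025).

[20] Williams, R., "On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity", *Proceedings of SODA* (2018), 1207–1215.

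[21] Yamamoto, Y., "Optimization over the efficient set: overview", *Journal of Global Optimization* **22** (2002), 285–317.
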